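# The price of label order in chain classifiers based on Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chain classifier predicts $h$ binary labels one after another, and the decision functions it can represent depend on the order of the labels. In this paper we determine how much can be lost, in the worst case, by changing that order. Prediction is greedy, and the base models are Bayesian network-augmented naive Bayes classifiers with a fixed bound $r$ on the number of parents other than the class. We prove that the number of labels that can be lost is exactly the Hamming distance from the new order to the nearest restricted growth string. For a uniformly random order, the surviving fraction tends to $1/e$. When $r\ge1$, the worst-case increase in optimal Hamming risk caused by a random order tends to $(1-1/e)/2=0.316\ldots$ For naive Bayes it lies asymptotically between $0.305$ and this value. The lower bounds use exponentially many predictors, although for naive Bayes linearly many suffice to come arbitrarily close to the fraction $1/e$.

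## 1. Introduction

In multi-label classification over categorical predictors $X_1,\ldots,X_n$, each instance is assigned the values of $h$ binary classes $C_1,\ldots,C_h$. A classifier is thus a decision function

$$\mathbf f=(f_1,\ldots,f_h):\ \boldsymbol\Omega=\Omega_1\times\cdots\times\Omega_n\to\{-1,+1\}^h .$$

Binary relevance builds each $f_k$ separately. A chain classifier [10] orders the classes and lets each base model read the predictions made before it. Varando et al. [15] describe the decision functions of both methods for Bayesian network-augmented naive Bayes (BAN) base models, and compare their number. They also observe (Remark 6) that the expressive power of a chain changes with the order, but they do not measure the change.

The effect of the order is one of the basic questions about chains. Read et al. [11] survey the heuristics, search procedures and ensembles proposed to deal with it, and give an XOR example in which one order succeeds and another fails. Teisseyre [13] studies the misspecification of logistic chains in a wrong order. We know of no earlier result that determines how large the effect can be for a given order, or for the common choice of a random one.

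In this paper we suppose that a chain works well in the order $C_1,\ldots,C_h$ and that another order $\sigma$ must be used. Chains are greedy, their base models have at most $r$ parents per node besides the class, and the number of predictors is unrestricted. We find an exact formula for the worst-case number of labels that can no longer be reproduced. For $r\ge1$ we also find the worst-case increase in optimal Hamming risk, up to an error controlled by the longest increasing subsequence of $\sigma$. Table 1 lists three cases. Reversal is sometimes regarded as the most severe misspecification [14], but in this sense it is better than a typical order.

**Table 1.** Worst-case price of three orders.

| Order | Labels lost ($r\ge0$) | Increase in Hamming risk ($r\ge1$) |
|---|---|---|
| reversed | $\lfloor h/2\rfloor$ | $\lfloor h/2\rfloor/(2h)$ |
| uniformly random | $(1-1/e+o(1))h$ | $(1-1/e)/2+o(1)$ |
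| first label moved to the end | $h-1$ | $(h-1)/(2h)$ |

The upper bounds build on the view of labels as hidden units [11]. The main lower bounds restrict a chain to a random set of inputs on which its base models become very simple while the target stays hard. Random restrictions of threshold circuits were used by Impagliazzo et al. [6]. Kane and Williams [7] analysed them with the Littlewood–Offord lemma, averaging over the rank of a weight, and we follow this idea. Our restrictions have to be different, because the gates of the target are themselves threshold functions and must survive.

In Section 2 we define the models. The upper bounds are proved in Section 3. We count lost labels in Section 4 and study Hamming risk in Section 5. In Section 6 we compare single greedy chains with ensembles and exact inference, and Section 7 contains conclusions and open questions.

## 2. BAN chain classifiers and label orders

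We write $[h]=\{1,\ldots,h\}$, and $sgn(u)=+1$ if $u>0$ and $-1$ otherwise.

A BAN classifier [4] is a Bayesian network in which the class $C$ is a parent of every input $Z_i$, and the arcs among the inputs form an acyclic sub-graph. All probabilities are assumed positive. The classifier predicts the sign of the log-odds

$$q(\mathbf z)=\ln\frac{P(C=+1)}{P(C=-1)}+\sum_i\ln\frac{P(z_i\mid \mathbf z_{\mathbf{pa}(i)},C=+1)}{P(z_i\mid \mathbf z_{\mathbf{pa}(i)},C=-1)}.\tag{1}$$

Lowering the prior odds slightly removes the zeros of $q$ without changing any prediction, so we assume when convenient that there are none.

The classifier is *$r$-dependence* [12] if every node has at most $r$ parents in the sub-graph. V-structures are allowed. The case $r=0$ is naive Bayes (NB), and $r=1$ includes tree-augmented naive Bayes. Every function $b+\sum_i\beta_i(z_i)$ is the log-odds of an NB classifier: take $P(z_i\mid c)\propto e^{c\beta_i(z_i)/2}$ and adjust the prior.

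**Definition 1.** Let $\sigma$ be a permutation of $[h]$. An *$r$-dependence chain in order $\sigma$* consists of $h$ classifiers, each $r$-dependence and with a freely chosen sub-graph. At step $t$ it predicts $C_{\sigma(t)}$ from $\mathbf x$ and the $t-1$ values already predicted. We denote by $\mathcal F^r_\sigma$ the set of decision functions induced by these chains over $\boldsymbol\Omega$.

For a distribution $P$ of predictors and classes, the optimal Hamming risk in order $\sigma$ is

$$R^r_\sigma(P)=\min_{\mathbf g\in\mathcal F^r_\sigma}\ \frac1h\sum_{k=1}^hP\big(g_k(\mathbf X)\ne C_k\big).$$

When comparing two orders we may number the classes so that one of them is the identity.

**Definition 2.** The *number of lost labels* and the *Hamming regret* of $\sigma$ are

$$\Lambda_r(\sigma)=\max_{\boldsymbol\Omega}\ \max_{\mathbf f\in\mathcal F^r_{\rm id}}\ \min_{\mathbf g\in\mathcal F^r_\sigma}\big|\{k:g_k\ne f_k\}\big|,\qquad \Delta_r(\sigma)=\sup_{\boldsymbol\Omega,P}\big(R^r_\sigma(P)-R^r_{\rm id}(P)\big),$$

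where $\boldsymbol\Omega$ ranges over all finite predictor spaces.

**Example 1.** Over $\{0,1\}^2$, the NB chain with $f_1=sgn(x_1+x_2-\frac32)$ and $f_2=sgn(x_1+x_2-f_1-\frac32)$ computes AND and then XOR. In the opposite order XOR has to be predicted by NB from $\mathbf x$ alone, so this label is lost (compare [11]).

## 3. Simulation of one order by another

A step whose own label cannot yet be computed can compute an earlier label instead, for use by later steps. The following classical notion [9] describes such schedules.

**Definition 3.** A *restricted growth string* is a sequence $w_1,\ldots,w_h$ of positive integers with $w_t\le1+\max_{s<t}w_s$ for all $t$, the empty maximum being $0$. We define

$$\rho(\sigma)=\min_w\big|\{t:w_t\ne\sigma(t)\}\big|,$$

where $w$ ranges over these strings.

**Lemma 1.** *Let $\mathbf f\in\mathcal F^r_{\rm id}$, let $w$ be a restricted growth string and let $\varepsilon_1,\ldots,\varepsilon_h\in\{-1,+1\}$. The function $\mathbf g$ with $g_{\sigma(t)}=\varepsilon_tf_{w_t}$ belongs to $\mathcal F^r_\sigma$.*

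**Proof.** Every $j<w_t$ equals $w_s$ for some $s<t$. At step $t$ use the classifier of $f_{w_t}$, with the output of such a step $s$ in place of the input $C_j$. Exchange the two values of this input if $\varepsilon_s=-1$, and those of the class if $\varepsilon_t=-1$. The other earlier outputs become isolated nodes of the sub-graph, with tables that do not depend on the class. □

**Corollary 2.** *For all $r\ge0$ and all $\sigma$, we have $\Lambda_r(\sigma)\le\rho(\sigma)$ and $\Delta_r(\sigma)\le\rho(\sigma)/(2h)$.*

**Proof.** Take $w$ attaining $\rho(\sigma)$, and put $\varepsilon_t=+1$ whenever $w_t=\sigma(t)$. This gives the first bound. For the second, let $\mathbf f$ attain $R^r_{\rm id}(P)$ and choose each remaining $\varepsilon_t$ so that step $t$ errs with probability at most $1/2$. □

Let $\mathrm{exc}(\sigma)=|\{t:\sigma(t)>t\}|$, and let $\mathrm{lis}(\sigma)$ be the length of a longest increasing subsequence of $\sigma$. Since $w_t\le t$, we have $\rho\ge\mathrm{exc}$.

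**Example 2.** For $\sigma=(h,\ldots,2,1)$, the string $w_t=\min(t,h+1-t)$ gives $\rho=\mathrm{exc}=\lfloor h/2\rfloor$. For $\sigma=(2,3,\ldots,h,1)$, the constant string gives $\rho=\mathrm{exc}=h-1$.

To estimate $\rho$ in general, put $\gamma_0=0$ and $\gamma_t=\gamma_{t-1}+\mathbb 1[\sigma(t)>\gamma_{t-1}]$.

**Lemma 3.** *(a) If $S\subseteq[h]$ and $b\ge0$ satisfy $\sigma(t)\le|S\cap[t]|+b$ for every $t\notin S$, then $\gamma_h\le|S|+b$.*

*(b) $\gamma_h-\mathrm{lis}(\sigma)\le\rho(\sigma)\le\gamma_h$.*

**Proof.** (a) We show by induction that $\gamma_t\le|S\cap[t]|+b$. If $t\in S$, the right side increases by one. If $t\notin S$, use $\gamma_t\le\max(\gamma_{t-1},\sigma(t))$.

(b) The string $w_t=\min(\sigma(t),\gamma_{t-1}+1)$ has running maximum $\gamma_t$ and differs from $\sigma$ only where $\gamma$ increases. Thus $\rho\le\gamma_h$.

Now let $w$ attain $\rho$, and let $S$ consist of the steps where $w_t\neq\sigma(t)$ or $w_t$ is a new maximum. Then (a) applies with $b=0$. The new maxima with $w_t=\sigma(t)$ form an increasing subsequence of $\sigma$, so $|S|\le\rho+\mathrm{lis}$. □

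**Definition 4.** A sequence of orders $\sigma=\sigma_h$, with $h\to\infty$, is *equidistributed* if for all intervals $I,J\subseteq[0,1]$ the number of $t$ with $(t/h,\sigma(t)/h)\in I\times J$ is $(|I||J|+o(1))h$.

For uniformly random orders these counts are hypergeometric. Their exponential tail bounds and the Borel–Cantelli lemma, applied to rational intervals, give equidistribution almost surely. Every limit proved below for equidistributed orders therefore holds in probability for a uniformly random order.

**Lemma 4.** *Let $\sigma$ be equidistributed and let $\kappa:[0,1]\to[0,1]$ be continuous. Uniformly over real sequences $z_1\le\cdots\le z_h$,*

$$\sum_{t=1}^h\kappa(t/h)\Big(\mathbb 1[\sigma(t)\le z_t]-\frac{\bar z_t}{h}\Big)=o(h),$$

*where $\bar z_t$ is the point of $[0,h]$ nearest to $z_t$. Moreover $\mathrm{lis}(\sigma)=o(h)$.*

**Proof.** Fix $m$ and let $T_i=\{t:(i-1)/m<t/h\le i/m\}$. Let $a_i\le b_i$ be the closest multiples of $1/m$ enclosing the values $\bar z_t/h$, $t\in T_i$. Monotonicity gives $\sum_i(b_i-a_i)\le3$.

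Both $\sum_{T_i}\mathbb 1[\sigma(t)\le z_t]$ and $\sum_{T_i}\bar z_t/h$ lie between $a_ih/m-o(h)$ and $b_ih/m+o(h)$. The errors are uniform because only finitely many boxes are involved. Hence the sum in the statement has absolute value at most $(3/m+\eta_m+o(1))h$, where $\eta_m$ is the largest oscillation of $\kappa$ on an interval of length $1/m$.

An increasing subsequence meets at most $2m$ boxes of the $m\times m$ grid, so its length is at most $(2/m+o(1))h$. Letting $m\to\infty$ proves both claims. □

**Corollary 5.** *If $\sigma$ is equidistributed, then $\rho(\sigma)=(1-1/e+o(1))h$.*

**Proof.** Put $\kappa_t=e^{t/h-1}$, so that $\kappa_t-\kappa_{t-1}=\kappa_t/h+O(h^{-2})$. Then

$$\gamma_h=\sum_t(\kappa_t\gamma_t-\kappa_{t-1}\gamma_{t-1})=\sum_t\kappa_t\Big(1-\mathbb 1[\sigma(t)\le\gamma_{t-1}]+\frac{\gamma_{t-1}}h\Big)+O(1).$$

By Lemma 4 this equals $\sum_t\kappa_t+o(h)=(1-1/e)h+o(h)$. Apply Lemma 3(b). □

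## 4. Labels lost by a change of order

All our lower bounds use binary predictors. The *support* of $\mathbf x\in\{0,1\}^n$ is the set of predictors equal to $1$, and $|\mathbf x|$ is its size.

**Definition 5.** A *tree* of depth $h$ assigns a $\pm1$-valued test to each of the $2^h-1$ sign sequences of length less than $h$. Its output $y_t$ on an input is the value of the test assigned to $(y_1,\ldots,y_{t-1})$. In an *affine tree* the tests are signs of affine functions of $\mathbf x$. In a *comparison tree* they are nondecreasing or nonincreasing functions of an integer.

In a comparison tree, the inputs producing given outputs $y_1,\ldots,y_t$ form an interval.

**Lemma 6.** *For every $r$-dependence chain over $n\ge h$ binary predictors, there are an affine tree and at most $hr(r+1)n$ "linked" pairs of predictors with the following property. If the support of $\mathbf x$ contains no linked pair, the tree and the chain have the same output at every step.*

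**Proof.** Link two predictors if they lie in a common family (a node with its parents) in one of the $h$ sub-graphs. This gives at most $h(n+h)\binom{r+1}2$ pairs.

Once the earlier outputs are fixed, each term of (1) is a multilinear polynomial in the predictors of one family. Its monomials of degree at least two vanish at the inputs in question. Deleting them gives the affine tests. □

We use the following form of the Littlewood–Offord lemma.

**Lemma 7** (Erdős [3])**.** *Let $\xi_l$ be independent uniform signs, and suppose that at least $K\ge0$ of the real numbers $a_l$ satisfy $|a_l|\ge\tau>0$. Then $\sum_la_l\xi_l$ lies in any given open interval of length $2\tau$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$.*

Our first restriction is a *random path*. Take integers $D,L,a\ge1$ and $m_0\ge0$ with $m_0+(D+2L)a\le n$. Choose uniformly at random disjoint sets of predictors

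$$A_0,\ A_1,\ldots,A_D,\ B_1^+,B_1^-,\ldots,B_L^+,B_L^-,$$

where $A_0$ has size $m_0$ and the others have size $a$. Choose also independent uniform signs $\xi_1,\ldots,\xi_L$. For $0\le v\le D$, let $\mathbf x(v)$ have support

$$A_0\cup A_1\cup\cdots\cup A_v\cup B_1^{\xi_1}\cup\cdots\cup B_L^{\xi_L}.$$

By symmetry, $\mathbf x(v)$ is uniform among the inputs with $|\mathbf x|=m_0+(L+v)a$.

**Lemma 8.** *With probability at least $1-2^{h+1}D^2/\sqrt L$, a given affine tree of depth $h$ becomes a comparison tree in $v$ on the random path.*

**Proof.** Fix an affine function $p$, and write $\beta(A)$ for the sum of its coefficients over a set $A$. If $sgn\,p(\mathbf x(v))$ is not monotone, it rises at some $v=i$ and falls at some $v=j\ne i$. Then $\beta(A_j)<0<p(\mathbf x(i))\le\beta(A_i)$, so

$$0<p(\mathbf x(i))<\tau:=|\beta(A_i)-\beta(A_j)|.\tag{2}$$

Fix $i\ne j$ in $[D]$. Put $\delta_l=\beta(B_l^+)-\beta(B_l^-)$ and $K=|\{l:|\delta_l|\ge\tau\}|$. Given the sets, $p(\mathbf x(i))$ is a constant plus $\sum_l\xi_l\delta_l/2$. By Lemma 7, (2) has conditional probability at most $(K+1)^{-1/2}$.

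The variables $\tau,|\delta_1|,\ldots,|\delta_L|$ are exchangeable. The rank of $\tau$ among them, in decreasing order with ties broken at random, is therefore uniform on $[L+1]$. This rank is at most $K+1$. Hence (2) has probability at most

$$\frac1{L+1}\sum_{k=1}^{L+1}k^{-1/2}\le\frac2{\sqrt L}.$$

Sum over $i$, $j$ and the tests of the tree. □

The hard function consists of the binary digits of $|\mathbf x|$, computed by a classical threshold cascade (see [8]). For $0\le v<2^h$, let $d_k(v)=+1$ if the $k$th most significant of the $h$ binary digits of $v$ is $1$, and $d_k(v)=-1$ otherwise. For integers $\theta$ and $a\ge1$, define

$$f_k(\mathbf x)=sgn\Big(|\mathbf x|-\theta+\tfrac12-a2^{h-k}-a\sum_{j<k}2^{h-j}\,\frac{1+f_j(\mathbf x)}2\Big).\tag{3}$$

Then $\mathbf f\in\mathcal F^0_{\rm id}$. By induction on $k$, we have $f_k(\mathbf x)=d_k(v)$ whenever $v=\lfloor(|\mathbf x|-\theta)/a\rfloor$ lies in $[0,2^h)$.

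**Theorem 9.** *For all $r\ge0$, all $h$ and all orders $\sigma$,*

$$\Lambda_r(\sigma)=\rho(\sigma).$$

*In particular, $\Lambda_r(\sigma)=(1-1/e+o(1))h$ for equidistributed orders.*

**Proof.** By Corollaries 2 and 5, it remains to prove $\Lambda_r\ge\rho$. Take the random path with $a=1$, $m_0=0$ and $D=2^h-1$. Choose $L$ so that the failure probability in Lemma 8 is below $1/2$. Then choose $n$ so large that

$$hr(r+1)n\binom{D+2L}2\Big/\binom n2<\frac12 .$$

Let $\mathbf f$ be given by (3) with $\theta=L$, so that $f_k(\mathbf x(v))=d_k(v)$.

Let $\mathbf g\in\mathcal F^r_\sigma$ and $W=\{t:g_{\sigma(t)}\ne f_{\sigma(t)}\}$. The last display bounds the probability that the chosen predictors include a linked pair. By Lemmas 6 and 8, there is a path on which the chain of $\mathbf g$ is a comparison tree. Fix this path.

Call a set of integers $v$ with prescribed first $j$ digits a *block of level $j$*. We construct a restricted growth string $w$ and nested blocks $I_t$, of level $\max_{s\le t}w_s$, such that the first $t$ outputs are constant on $I_t$. Start with $I_0=\{0,\ldots,D\}$. Suppose that $I_{t-1}$ has level $j\le t-1$. The $t$th output is monotone on it.

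- If $t\notin W$ and $\sigma(t)\le j$, this output is constant on $I_{t-1}$. Put $I_t=I_{t-1}$ and $w_t=\sigma(t)$.
- Otherwise, let $I_t$ be a half of $I_{t-1}$ on which the output is constant, and put $w_t=j+1$. Such a half exists by monotonicity.

For $k\ge j+2$, the digit $d_k$ is not monotone on a block of level $j$. Hence $t\notin W$ implies $\sigma(t)\le j+1$, and so $w_t=\sigma(t)$ in both cases. Therefore $|W|\ge\rho(\sigma)$. □

### 4.1. Extension to linearly many predictors

For fixed $r$, the preceding proof uses $2^{O(h)}$ predictors. For NB chains, a counting argument approaches the same asymptotic fraction with $O(h)$ predictors.

**Theorem 10.** *For every $0<\epsilon<1$ there is $K$ such that, for all $h$ and $n\ge Kh$, some $\mathbf f\in\mathcal F^0_{\rm id}$ over $\{0,1\}^n$ has the following property. For every order $\sigma$, every $\mathbf g\in\mathcal F^0_\sigma$ differs from $\mathbf f$ in at least $\rho(\sigma)-\mathrm{lis}(\sigma)-\epsilon h$ labels.*

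**Proof.** Write $\mathbf x=(\mathbf u,\mathbf z)\in\{0,1\}^h\times\{0,1\}^{n-h}$. Let $T$ be the number of linear threshold functions of $\mathbf z$. Zuev's theorem [17] states that $\log_2T=(1+o(1))(n-h)^2$ as $n-h\to\infty$. For each such function $\phi$, fix an affine $p_\phi$ that sign-represents it and satisfies $0<|p_\phi|<1$ on the cube.

Choose $\phi_1,\ldots,\phi_h$ independently and uniformly, and set

$$f_0=-1,\qquad f_k=sgn\big(p_{\phi_k}(\mathbf z)+u_k+f_{k-1}\big).$$

For the unit vectors $\mathbf e_j$ with $j\le k$ we have $f_k(\mathbf e_j,\cdot)=\phi_j$. Thus $f_k$ is uniform on a set of $T^k$ functions. There are also maps $\Phi_j$ on Boolean functions, not depending on the random choice, such that $\Phi_j(f_k)=f_j$ for $j\le k$: read off $\phi_1,\ldots,\phi_j$ and rebuild $f_j$. Where this recipe does not apply, define $\Phi_j$ arbitrarily.

Consider sequences of at most $h$ functions in which every term is either

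1. the sign of an affine combination of the predictors and the earlier terms, or
2. the image of an earlier term under some $\Phi_j$.

Let $\mathcal A_s$ be the set of last terms of sequences with at most $s$ terms of the first kind. A linear space of dimension $d$ on $M$ points has at most $2\sum_{i<d}\binom{M-1}i$ strict sign patterns [1]. So a term of the first kind can be chosen in at most $B=2^{n(n+h)}$ ways, and $|\mathcal A_s|\le h(h^2+1)^hB^s$.

For $K$ large in terms of $\epsilon$, we have $B^{1-\epsilon}\le T^{1-\epsilon/2}$ and $h^2(h^2+1)^h<T^{\epsilon/2}$. Each event $f_k\in\mathcal A_{\lfloor(1-\epsilon)k\rfloor}$ then has probability less than $1/h$. Fix $\mathbf f$ for which none occurs.

Given $\mathbf g$, let $W=\{t:g_{\sigma(t)}\ne f_{\sigma(t)}\}$. Let $E$ consist of the steps $t\notin W$ such that $\sigma(t)>\sigma(s)$ for all earlier $s\notin W$. Then $|E|\le\mathrm{lis}(\sigma)$. Put $S=W\cup E$.

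The output of any step $t\notin S$ is the image under $\Phi_{\sigma(t)}$ of an earlier output. For these steps $f_{\sigma(t)}\in\mathcal A_{|S\cap[t]|}$, and hence

$$|S\cap[t]|>(1-\epsilon)\sigma(t)\ge\sigma(t)-\epsilon h.$$

Lemma 3 gives $\rho(\sigma)\le|W|+\mathrm{lis}(\sigma)+\epsilon h$. □

## 5. Hamming regret of a change of order

A lost label might still be predicted with high accuracy. Moreover, a step that makes a few deliberate errors can use them to pass information down the chain. To exclude both possibilities we use a second restriction, on which every test either is constant or reveals a single unbiased bit.

Let $h\ge2$ and split $n=2hLN$ predictors into groups $U^+_{j,l},U^-_{j,l}$ of size $N$, for $j\in[h]$ and $l\in[L]$. A *random cube* is given by independent uniform choices of representatives $u^\pm_{j,l}\in U^\pm_{j,l}$, levels $l_j\in[L]$ and signs $\xi_{j,l}$. For $\mathbf s\in\{-1,+1\}^h$, let $\mathbf x(\mathbf s)$ have support

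$$\{u_{j,l_j}^{s_j}:j\in[h]\}\ \cup\ \{u_{j,l}^{\xi_{j,l}}:j\in[h],\ l>l_j\}.$$

Placing the decisive bit at a random level is a device familiar from lower bounds for the greater-than function [16]. The linear functions

$$G_j(\mathbf x)=\sum_{l=1}^L2^{-l}\Big(\sum_{i\in U^+_{j,l}}x_i-\sum_{i\in U^-_{j,l}}x_i\Big)$$

satisfy $sgn\,G_j(\mathbf x(\mathbf s))=s_j$ on every cube.

**Lemma 11.** *For every affine function $p$, with probability at least $1-6h^2/\sqrt L$, the function $\mathbf s\mapsto sgn\,p(\mathbf x(\mathbf s))$ depends on at most one coordinate.*

**Proof.** Condition on the representatives. Let $b_{j,l}$ be half the difference between the coefficients of $u^+_{j,l}$ and $u^-_{j,l}$ in $p$. With $V_j=b_{j,l_j}$,

$$p(\mathbf x(\mathbf s))=B+\sum_jV_js_j,\qquad B=B_0+\sum_j\sum_{l>l_j}b_{j,l}\,\xi_{j,l},$$

where $B_0$ depends only on the levels. Put $\tau_j=\max_{i\ne j}|V_i|$, and let $\mathcal E_j$ be the event

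$$|V_j|\ge\tau_j>0\quad\text{and}\quad\min\big(|B+V_j|,|B-V_j|\big)<h\tau_j .$$

Suppose that no $\mathcal E_j$ occurs, and take $j$ maximizing $|V_j|$. Either $\tau_j=0$, or $|B+V_js_j|\ge h\tau_j>|\sum_{i\ne j}V_is_i|$ for every $\mathbf s$. In both cases the sign depends only on $s_j$.

To bound the probability of $\mathcal E_j$, condition also on the levels and signs with first index different from $j$. This fixes $\tau_j$, which we may assume positive. The event requires $l_j$ to lie in the fixed set $\{l:|b_{j,l}|\ge\tau_j\}$.

Suppose that $l_j$ is the element of this set that is exceeded by exactly $K$ others. Then $B$ contains $K$ independent signs with coefficients of absolute value at least $\tau_j$. The event also requires $B$ to lie in one of two open intervals of length $2h\tau_j$. These are covered by $2(h+1)\le3h$ open intervals of length $2\tau_j$. By Lemma 7,

$$\Pr(\mathcal E_j)\le\frac{3h}L\sum_{K=0}^{L-1}(K+1)^{-1/2}\le\frac{6h}{\sqrt L}.$$

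Summing over $j$ completes the proof. □

**Theorem 12.** *Let $r\ge1$. For all $h$ and $\epsilon>0$ there is a distribution $P$, over binary predictors, such that $R^1_{\rm id}(P)=0$ and, for every order $\sigma$,*

$$2h\,R^r_\sigma(P)\ge(1-\epsilon)\max\{\mathrm{exc}(\sigma),\ \rho(\sigma)-\mathrm{lis}(\sigma)\}.$$

*Consequently,*

$$\max\{\mathrm{exc}(\sigma),\ \rho(\sigma)-\mathrm{lis}(\sigma)\}\ \le\ 2h\,\Delta_r(\sigma)\ \le\ \rho(\sigma).$$

**Proof.** The case $h=1$ is trivial. Otherwise, draw a random cube and an independent uniform $\mathbf s$, and let $P$ be the law of

$$\mathbf X=\mathbf x(\mathbf s),\qquad C_k=s_1s_2\cdots s_k .$$

With $C_0=1$ we have $C_k=sgn(C_{k-1}G_k(\mathbf X))$. The coefficients $\beta_i$ of $G_k$ sum to zero. Make $C_{k-1}$ the only parent of each predictor in the sub-graph (no parent if $k=1$), and set

$$P(x_i\mid c_{k-1},c_k)=\frac{\exp\big(c_kc_{k-1}\beta_i(x_i-\frac12)/2\big)}{2\cosh(\beta_i/4)},$$

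with all other tables uniform. The log-odds is $c_{k-1}G_k(\mathbf x)$. Thus $R^1_{\rm id}(P)=0$.

Choose $L$ with $6h^22^h/\sqrt L\le\epsilon/2$. A given pair of predictors consists of representatives with probability at most $N^{-2}$. So we can choose $N$ such that, for any $r$-dependence chain, the representatives include a linked pair with probability at most $2h^2r(r+1)L/N\le\epsilon/2$.

Now take a chain in order $\sigma$. By Lemmas 6 and 11, with probability at least $1-\epsilon$ it coincides on the cube with a tree whose tests are constants or of the form $\pm s_j$. Fix such a cube. Say that the test $\pm s_j$ *reads* $j$, and let $Q_t$ be the set of indices read in the first $t$ steps.

The first $t-1$ outputs determine $Q_{t-1}$, $Q_t$ and the signs $s_j$ with $j\in Q_{t-1}$. Conditionally on these outputs, the other signs are independent and uniform. Up to a known sign, the product of the $t$th output and $C_{\sigma(t)}$ is the product of the $s_j$ over the symmetric difference of

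$$Q_t\setminus Q_{t-1}\qquad\text{and}\qquad[\sigma(t)]\setminus Q_{t-1}.$$

Let $W$ be the random set of steps at which these two sets differ. At such a step the conditional error probability is exactly $1/2$. The expected number of errors on the cube is therefore at least $\mathbb E|W|/2$.

We bound $|W|$ for every $\mathbf s$. If $t\notin W$, then $[\sigma(t)]\subseteq Q_t$, so $\sigma(t)\le|Q_t|\le t$. Hence $|W|\ge\mathrm{exc}(\sigma)$.

Next, let $E$ be the set of steps outside $W$ at which a new index is read. If $t<t'$ are in $E$, the index read at $t'$ lies in $[\sigma(t')]$ but not in $Q_t\supseteq[\sigma(t)]$. Thus $\sigma(t')>\sigma(t)$, and $|E|\le\mathrm{lis}(\sigma)$. For $S=W\cup E$ and $t\notin S$ we have $\sigma(t)\le|Q_t|\le|S\cap[t]|$. Lemma 3 gives $\rho(\sigma)\le|W|+\mathrm{lis}(\sigma)$.

This proves the first claim. The second follows from Corollary 2 on letting $\epsilon\to0$. □

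**Corollary 13.** *Fix $r\ge1$. For equidistributed orders, $\Delta_r(\sigma)\to(1-1/e)/2$. Moreover, no choice of order made without looking at the data is asymptotically better than a uniformly random one:*

$$\lim_{h\to\infty}\ \inf_\nu\ \sup_{\boldsymbol\Omega,P}\ \mathbb E_{\sigma\sim\nu}\Big[R^r_\sigma(P)-\min_{\sigma'} R^r_{\sigma'}(P)\Big]=\frac{1-1/e}2,$$

*where $\nu$ ranges over distributions on orders.*

**Proof.** The first claim follows from Theorem 12, Lemma 4 and Corollary 5.

For uniform $\nu$, renumber the classes so that the best order for $P$ is the identity. The order $\sigma$ remains uniform, so the expectation is at most $\mathbb E\rho/(2h)$.

For arbitrary $\nu$, take $P$ from Theorem 12 with $\epsilon=1/h$, and permute its classes uniformly at random. Relative to the resulting perfect order, $\sigma$ is uniform. Hence some permutation of the classes gives an expectation of at least $(1-1/h)\,\mathbb E(\rho-\mathrm{lis})/(2h)$, the last mean being over uniform orders. Both bounds tend to $(1-1/e)/2$. □

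### 5.1. Extension to naive Bayes with uniform predictors

The distribution in Theorem 12 is specially designed, and its chain needs $r=1$. We now show that NB chains can suffer almost the same regret when the predictors are independent fair bits. Here deliberate errors do carry information, and we account for it by entropy. Gossner et al. [5] study this trade-off between errors and information in repeated games.

The sum of $d_k$ over an interval has absolute value at most $2^{h-k}$. The upper level sets of a unimodal distribution $\pi$ on $\{0,\ldots,2^h-1\}$ are intervals. Integrating over them gives, for every interval $J$,

$$\Big|\sum_{v\in J}\pi(v)d_k(v)\Big|\le2^{h-k}\max\pi.\tag{4}$$

**Lemma 14.** *Let $\sigma$ be equidistributed. Uniformly over comparison trees and unimodal distributions $\pi$ with $\max\pi\le h^22^{-h}$,*

$$\frac1h\sum_{t=1}^h\Pr_{v\sim\pi}\big(y_t(v)\ne d_{\sigma(t)}(v)\big)\ge\frac{25}{32}\big(1-e^{-4/5}\big)-\frac18-o(1)=0.3052\ldots-o(1).$$

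**Proof.** Let $I_t$ be the interval of inputs sharing their first $t$ outputs with $v$, and let $Z_t=-\log_2\pi(I_t)$. The sequence $Z_t$ is nondecreasing and $Z_0=0$. Given $I_{t-1}$, the mean of $Z_t-Z_{t-1}$ is the entropy of $y_t$ in bits. In particular $\mathbb EZ_t\le t$.

Put $\kappa(s)=\frac12e^{-4(1-s)/5}$ and $\lambda(s)=\int_s^1\kappa$. Then $0\le\lambda<0.35$ and $\kappa=\frac12-\frac45\lambda$. Write $\kappa_t,\lambda_t$ for the values at $t/h$, and define

$$\Psi_t=\mathbb E\big[\mathbb 1[y_t\ne d_{\sigma(t)}]-\lambda_t(Z_t-Z_{t-1})\ \big|\ I_{t-1}\big].$$

Let $b=3\log_2h$. There are three cases.

1. *$\sigma(t)>Z_{t-1}+b$.* The output splits $I_{t-1}$ into at most two intervals. By (4), the conditional error is at least $\frac12-h^22^{Z_{t-1}-\sigma(t)}\ge\frac12-\frac1h$. Thus $\Psi_t\ge\frac12-\lambda_t-\frac1h$.

2. *$\sigma(t)\le Z_{t-1}-b$ and $d_{\sigma(t)}$ is constant on $I_{t-1}$.* If the conditional error is $\delta$, the output has binary entropy $H(\delta)$. For $\lambda_t>0$,
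$$\Psi_t=\delta-\lambda_tH(\delta)\ge-\lambda_t\log_2\big(1+2^{-1/\lambda_t}\big)\ge-\frac{\lambda_t}5=\frac12-\lambda_t-\kappa_t .$$
The resulting bound also holds when $\lambda_t=0$.

3. *All other steps*, which we call exceptional. Here $\Psi_t\ge-\lambda_t$.

Lemma 4, applied to the sequences $Z_{t-1}\pm b$, shows that for every $v$ only $o(h)$ steps satisfy $Z_{t-1}-b<\sigma(t)\le Z_{t-1}+b$. The digit $d_k$ changes sign fewer than $2^k$ times. So, at any step, the intervals of mass at most $2^{-k-b}$ on which it is not constant have total mass at most $h^{-3}$. The expected number of exceptional steps is thus $o(h)$.

Summing the three cases and using Lemma 4 again, with $\bar Z_{t-1}\le Z_{t-1}$, we get

$$\mathbb E\sum_t\Psi_t\ge\sum_t\Big(\frac12-\lambda_t\Big)-\mathbb E\sum_t\kappa_t\frac{Z_{t-1}}h-o(h).$$

Since $\lambda_h=0$, summation by parts gives

$$\mathbb E\sum_t\lambda_t(Z_t-Z_{t-1})=\mathbb E\sum_t(\lambda_{t-1}-\lambda_t)Z_{t-1}=\mathbb E\sum_t\kappa_t\frac{Z_{t-1}}h+O(1).$$

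Adding the last two displays shows that the expected number of errors is at least $h\int_0^1(\frac12-\lambda)-o(h)$. The integral is the stated constant. □

**Theorem 15.** *For each $h$ there is a distribution $P_h$, with independent uniform binary predictors, such that $R^0_{\rm id}(P_h)=0$ and $\liminf R^0_\sigma(P_h)>0.305$ for all equidistributed orders. For these orders,*

$$0.305<\liminf\Delta_0(\sigma)\le\limsup\Delta_0(\sigma)\le\frac{1-1/e}2<0.317 .$$

**Proof.** Let $D=2^h-1$ and choose $L$ so that the failure probability in Lemma 8 is at most $1/h$. For a large integer $N$, put $n=4^hN^2$, $a=hN$ and $\theta=n/2-a2^{h-1}$. Let $\mathbf X$ be uniform on $\{0,1\}^n$, and let the classes be given by (3).

Write $|\mathbf X|=\theta+aV+J$ with integers $V$ and $0\le J<a$. Since $a2^h=h\sqrt n$, Chebyshev's inequality gives $0\le V\le D$ with probability at least $1-h^{-2}$. Call $i$ *heavy* if the event $\{J=i,\ 0\le V\le D\}$ has probability at least $1/(ha)$. The heavy events have total probability at least $1-2/h$.

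Condition on one of them. The law $\pi$ of $V$ is unimodal because the binomial law is. The binomial probabilities are at most $n^{-1/2}$, so $\max\pi\le ha/\sqrt n=h^22^{-h}$.

Take the random path with $m_0=\theta+i-La$. It exists for large $N$, because $n$ is quadratic and $a$ is linear in $N$. The conditional law of $\mathbf X$ is that of $\mathbf x(V)$, with $V\sim\pi$ independent of the path. An NB chain is an affine tree, so it becomes a comparison tree with probability at least $1-1/h$. Lemma 14 now gives the lower bound. The upper bound comes from Corollaries 2 and 5. □

**Remark 1.** The lower bounds hold for all parameter values, and hence for every training method and every sample size. The upper bounds concern expressive power only. The chain of Lemma 1 gives up some labels in order to help others, and fitting each step to its own label need not find it.

## 6. Single greedy chains vs. ensembles and exact inference

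Two common remedies for a poor order are ensembles of random orders [10] and exact inference [2]. We examine both.

Consider an ensemble of $m$ chains, each $r$-dependence, in orders $\sigma_1,\ldots,\sigma_m$. It predicts each label by a Boolean function of the $m$ votes for that label, and this function may depend on the label. Define $\Delta_r(\sigma_1,\ldots,\sigma_m)$ as in Definition 2, with the optimal risk of such ensembles in place of $R^r_\sigma$.

**Theorem 16.** *Fix $r\ge0$, $m\ge1$ and $\epsilon>0$. For independent uniformly random orders, with probability tending to one as $h\to\infty$,*

$$\frac1{2(m+1)}-\epsilon\le\Delta_r(\sigma_1,\ldots,\sigma_m)\le\frac1m .$$

**Proof.** Let $t_k=\max_i\sigma_i^{-1}(k)$. The empirical distribution of the points $(k,\sigma_1^{-1}(k),\ldots,\sigma_m^{-1}(k))/h$ tends in probability to the uniform distribution on $[0,1]^{m+1}$. This follows from Chebyshev's inequality, since the events that two distinct points lie in a given box have covariance $O(1/h)$.

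For the upper bound, assign each label $k$ to a member that has it at position $t_k$. Each member receives at most $N=(1/m+o(1))h$ labels. Call $k$ *served* if $k\le t_k-N$. For member $i$, put $w_t=\sigma_i(t)$ if this label is served and assigned to it, and let $w_t=1+\max_{s<t}w_s$ otherwise. At least $t_k-N$ steps of the second kind precede a served label $k$, so $w$ is a restricted growth string.

By Lemma 1, the assigned member reproduces each served label, and we use its vote alone. The other labels form a fraction at most $\frac1{m+1}+\frac1m+o(1)$. Each of them can be predicted by a constant with error at most $1/2$.

For the lower bound, let $\mathbf X=\mathbf x(V)$ and $C_k=d_k(V)$, with $V$ uniform and the random path of Theorem 9. Enlarge $L$ and then $n$, so that any $m$ given chains all become comparison trees with probability at least $1-1/h$. On such a path, the ensemble's prediction of $C_k$ is constant on each of at most $m2^{t_k}$ intervals. By (4), its correlation with $d_k$ is at most $m2^{t_k-k}$. The error is therefore $1/2-o(1)$ or more for every label with $k\ge t_k+\log_2h$. These labels form a fraction $1/(m+1)+o(1)$. □

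With exact inference, a chain predicts the vector that maximizes the product of its $h$ posterior probabilities. Read et al. [11] note that this repairs the wrong order in their XOR example. For NB chains it can always do so.

**Theorem 17.** *For every $\mathbf f\in\mathcal F^0_{\rm id}$ and every $\sigma$, some NB chain in order $\sigma$ induces $\mathbf f$ under exact inference.*

**Proof.** Let $q_k=p_k(\mathbf x)+\sum_{j<k}a_{jk}c_j$ be log-odds for $\mathbf f$ without zeros, and put $S(\mathbf x,\mathbf c)=\sum_k\eta^kc_kq_k$. If $\mathbf c$ first differs from $\mathbf f(\mathbf x)$ at $k$, it loses $2\eta^k|q_k|$ in the $k$th term and regains only $O(\eta^{k+1})$ afterwards. For small $\eta>0$, the unique maximizer of $S$ is thus $\mathbf f(\mathbf x)$ for all $\mathbf x$.

Assign each product $c_jc_k$ in $S$ to whichever of its labels comes later in $\sigma$. This gives $S=\sum_tc_{\sigma(t)}\tilde q_t$, where $\tilde q_t$ is additive in the predictors and the classes that precede step $t$. Use the NB classifiers with log-odds $\delta\tilde q_t$. The logarithm of the product of their posteriors is

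$$-\sum_t\ln\big(1+e^{-\delta c_{\sigma(t)}\tilde q_t}\big)=-h\ln2+\frac\delta2S(\mathbf x,\mathbf c)+O(\delta^2).$$

For small $\delta>0$ it has the same maximizer as $S$. □

## 7. Conclusions and future work

We have measured how the expressive power of greedy BAN chains with boundedly many parents depends on the order of the labels. The worst-case number of lost labels is the distance from the order to the restricted growth strings, and a random order asymptotically keeps a fraction $1/e$ of them. When one parent besides the class is allowed, the Hamming regret of a random order tends to $(1-1/e)/2$, which is the best guarantee available without looking at the data. Ensembles of $m$ random orders with label-specific voting reduce the regret to order $1/m$. For NB chains, exact inference can reproduce any greedy chain in any order.

Three questions remain open. We have not determined the Hamming regret of a random order for NB chains beyond the interval of Theorem 15. The bounds of Theorem 12 may differ for orders with long increasing subsequences. Finally, our lower bounds on Hamming risk use exponentially many predictors, and it would be interesting to know whether polynomially many suffice, as they do for lost labels in Theorem 10.
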